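# Pruning Max-Margin Predictors Toward a Tree: Matching Upper and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured predictors allow fast inference, but finding the best max-margin tree is NP-hard. The fully connected model can be trained by convex optimization and fits at least as well as any tree. We locate the point between these extremes at which learning becomes hard. With $n$ binary labels and any constant $C$, a randomized polynomial time algorithm removes $Cn\log n$ edges from the full model while matching the objective of the best tree. This is optimal under a standard hypothesis on detecting cliques, which follows from the randomized Exponential Time Hypothesis. Even when a tree separates the data, no efficient learner that removes $\omega(n\log n)$ edges can guarantee a hinge loss noticeably below that of the zero vector. With input-dependent edge features, it cannot guarantee an accuracy noticeably above chance. Under the same hypothesis, the smallest efficiently attainable treewidth is $n-\Theta(\sqrt{n\log n})$.

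## 1 Introduction

Many prediction tasks call for several dependent decisions at once, such as choosing the topics of a document or the functions of a gene. Max-margin Markov networks [Taskar et al., 2003] represent the dependencies by a graph over the outputs. This graph governs the cost of prediction, which is linear for a tree and intractable in general.

Meshi et al. [2013] asked how to learn the tree that minimizes the max-margin objective. They proved that deciding whether some tree separates the data is NP-hard, using variables with $n+1$ states. They also proposed CRANK, a heuristic that penalizes the circuit rank of the graph. They left open whether approximation guarantees are possible, and whether graphs of low treewidth or high girth can be learned.

Their theorem leaves considerable room for positive results. The complete graph, trained with a linear programming (LP) relaxation, does at least as well as the best tree. One might therefore expect a compromise in which the learner keeps some spare edges and gives up some accuracy. This leads to a quantitative question: if a tree fits the data, how many of the $\binom n2$ edges can an efficient learner discard?

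We show that the answer is $\Theta(n\log n)$, provided that cliques of every fixed size cannot be detected within a single randomized polynomial time bound. The transition is abrupt. For any constant $C$, random guessing discards $Cn\log n$ edges with no loss relative to the best tree. A learner that discards $\omega(n\log n)$ edges cannot guarantee objective value $n-1$, although the zero vector achieves $n$ and a tree achieves $1/n$. This holds in the binary multi-label model on which CRANK was evaluated. With input-dependent edge features, the learner cannot guarantee Hamming error below $1/2-1/n$. Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the multi-label lower bound holds for learners that discard $n^{1+\epsilon}$ edges.

These bounds give negative worst-case answers to the two questions above. They also determine the best attainable treewidth and circuit rank, up to a constant factor in the saving over the complete graph.

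## 2 The Pruned Max-margin Model

Let $y\in\{0,1\}^n$, and let $E$ be the edge set of the complete graph on $[n]$. A pairwise model has the score

$$S(y;x,w)=\sum_{ij\in E}w_{ij}^\top\phi_{ij}(x,y_i,y_j)+\sum_i w_i^\top\phi_i(x,y_i).\tag{1}$$

It predicts a maximizer $y(x;w)$, with ties broken by a fixed order. The *multi-label model* [Finley and Joachims, 2008] is the special case with scalar edge weights:

$$S(y;x,w)=\sum_{ij\in E}w_{ij}y_iy_j+\sum_i y_i\,w_i^\top x.\tag{2}$$

An instance consists of examples $\{(x^m,y^m)\}_{m=1}^M$, their rational feature values, and a rational $\lambda\ge0$. With $\Delta$ denoting Hamming distance, the objective is

$$\ell(w)=\frac\lambda2\|w\|^2+\frac1M\sum_m h^m(w),$$

$$h^m(w)=\max_y\,[S(y;x^m,w)+\Delta(y,y^m)]-S(y^m;x^m,w).$$

In particular, $\ell(0)=n$. The *Hamming error* of $w$ is $\frac1{Mn}\sum_m\Delta(y(x^m;w),y^m)$.

Let $G_w=\{ij:w_{ij}\neq0\}$. We say that $w$ *omits* the edges outside $G_w$. A *tree model* is one for which $G_w$ lies in a spanning tree, and $\mathrm{OPT}$ is the minimum of $\ell$ over tree models. A model *separates* the data if each $y^m$ is the unique maximizer for $x^m$. The data are *tree-separable* if a tree model separates them. By scaling, this is equivalent to some tree model having zero hinge loss.

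Our sharp bound uses the following randomized form of $\mathrm{W}[1]\ne\mathrm{FPT}$. It follows from the randomized Exponential Time Hypothesis by the standard reduction [Chen et al., 2006].

**Clique Hypothesis.** *There is no constant $c$ such that, for every fixed $t$, a bounded-error randomized algorithm decides in time $O(N^c)$ whether an $N$-vertex graph has a $t$-clique.*

Logarithms are in base two.

## 3 Pruning $\omega(n\log n)$ Edges is Hard

We give the learner two weak goals.

- **Task A.** Given a tree-separable instance of model (2) with $\mathrm{OPT}\le1/n$, find $w$ that either separates the data or has average hinge loss at most $n-1$.
- **Task B.** Given a tree-separable instance of model (1), find $w$ with Hamming error below $1/2-1/n$.

A randomized learner *solves a task omitting $Z$ edges* if, for all large $n$ and all such instances, it outputs with probability at least $2/3$ a solution that omits at least $Z$ edges. It may choose these edges freely.

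**Theorem 3.1.** *Assume the Clique Hypothesis. If $Z(n)/(n\log n)\to\infty$, then no polynomial time learner solves Task A or Task B omitting $Z(n)$ edges. Moreover, no learner that receives $k$ as input solves either task omitting $kn$ edges in time $2^{o(k)}$ times a polynomial in the instance size.*

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\epsilon\in(0,1)$. No polynomial time learner solves Task A omitting $n^{1+\epsilon}$ edges.*

Both proofs use monotone circuits $F$ with one input for each edge of $E$, so that $F$ accepts or rejects graphs. Call $F$ *$k$-rigid* if it rejects every graph that omits at least $kn$ edges. We first show that circuits accepting a spanning tree are hard to distinguish from rigid ones. We then convert circuits into training sets.

### 3.1 Hiding a Witness in a Forest

A witness will consist of $t$ items from a set of at most $2^b$ items. Let $n\ge\max\{32,8t\}$ be a power of two, and put

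$$r=\lfloor n/(8t)\rfloor,\qquad k=16tb,\qquad L=n^3.$$

Give each item $a$ a uniformly random list of $r$ pairs from $[n]^2$. The lists of different items need only be $L$-wise independent. Let $E_a\subseteq E$ consist of the edges in the list, ignoring loops.

**Lemma 3.3.** *Each of the following holds with probability at least $0.99$.*

1. *For $t$ items fixed in advance, the union of their sets $E_a$ is a forest.*
2. *Every graph that omits at least $kn$ edges contains $E_a$ for fewer than $L$ items $a$.*

*Proof.* The $t$ lists contain at most $n/8$ independent pairs. Hence any $j$ given distinct edges all appear with probability at most $(\frac n8\cdot\frac2{n^2})^j=(4n)^{-j}$. There are at most $n^j/6$ cycles of length $j\ge3$, and $\sum_{j\ge3}4^{-j}/6<0.01$.

For the second claim, fix a set $B$ of $kn$ edges. Since $r\ge n/(16t)$,

$$\Pr[E_a\cap B=\emptyset]=(1-2k/n)^r\le e^{-k/(8t)}\le2^{-2b}.$$

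There are at most $n^{2kn}\le2^{4bn^2\log n}$ choices of $B$, and at most $2^{bL}$ choices of $L$ distinct items. The failure probability is thus at most $2^{b(4n^2\log n-L)}<0.01$. □

So a graph that omits $kn$ edges, wherever they lie, leaves only a short list of items available.

### 3.2 Rigid Formulas and Circuits

We search the short list by hashing, as in Marx [2013] and Guruswami et al. [2026]. The following standard fact supplies the hash functions.

**Fact 3.4.** *Let $b\ge1$ and $K\ge3$. For any set of at most $K$ integers in $[0,2^b)$, some positive integer $p\le bK^2$ gives them distinct residues modulo $p$.*

Indeed, the product of their positive differences is below $2^{bK^2}$, while $\operatorname{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge7$ [Nair, 1982]. Some $p\le bK^2$ therefore does not divide the product.

In both constructions below, we finish by propagating away all constants, including empty gates. If the entire circuit becomes $1$, we replace it by a single input. If it becomes $0$, we replace it by the conjunction of all inputs. These steps preserve both rigidity and acceptance of some spanning tree.

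**Lemma 3.5.** *Fix $t\ge2$. From a graph $\Gamma$ on $N$ vertices, with $N$ large, one can construct in randomized time $O_t(N^5)$ a monotone formula $F$ on the edges over $n=N^{\Theta(1/t)}$ labels. If $\Gamma$ has a $t$-clique, then with probability at least $0.99$, $F$ accepts a spanning tree. Otherwise, with probability at least $0.99$, $F$ is $16t\lceil\log N\rceil$-rigid.*

*Proof.* The items are the vertices $0,\dots,N-1$, with independent lists and $b=\lceil\log N\rceil$. Let $n$ be the largest power of two not exceeding $N^{1/(7t+7)}$, and let $Q=bL^2$. Write $X_a$ for the conjunction of the inputs in $E_a$. Define

$$F=\bigwedge_{p\le Q}\ \bigvee_{z\in\mathbb Z_p^t}\ \bigwedge_{1\le i<j\le t}\ \bigvee_{\substack{(a,a')\text{ adjacent in }\Gamma\\ a\equiv z_i,\ a'\equiv z_j\ (\mathrm{mod}\ p)}}(X_a\wedge X_{a'}).$$

As $Q^{t+1}\le b^{t+1}N^{6/7}$, the formula has size $O_t(N^4)$.

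Suppose $a_1,\dots,a_t$ is a clique. With probability at least $0.99$, some spanning tree contains all the sets $E_{a_i}$. Choosing $z_i=a_i\bmod p$ for each $p$ shows that $F$ accepts this tree.

Conversely, assume part 2 of Lemma 3.3, and suppose $F$ accepts a graph $G$ omitting at least $kn$ edges. By Fact 3.4, some $p\le Q$ gives distinct residues to $\{a:E_a\subseteq G\}$. Take a satisfying $z$ for this $p$. Each $z_i$ is the residue of exactly one vertex $a_i$ in that set, and the innermost disjunctions force these vertices to be pairwise adjacent. Thus $\Gamma$ has a $t$-clique. □

For NP-hardness, $t$ must grow, so we cannot enumerate $\mathbb Z_p^t$. Instead we build the witness one bit at a time.

**Lemma 3.6.** *Let $\psi$ be a 3-CNF on $t$ variables, and let $n\ge\max\{32,8t\}$ be a power of two. One can construct in randomized time $\mathrm{poly}(n,|\psi|)$ a monotone circuit $F$ on $E$. If $\psi$ is satisfiable, then with probability at least $0.99$, $F$ accepts a spanning tree. Otherwise, with probability at least $0.99$, $F$ is $16t(t+1)$-rigid.*

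*Proof.* The items are the nonempty binary strings $a$ of length at most $t$, so $b=t+1$. Encode them as distinct elements of $\mathrm{GF}(2^q)$, where $q=\max\{b,2r\log n\}$. Choose a random polynomial of degree less than $L$, and read the list of $a$ from its value at $a$. These lists are $L$-wise independent and computable in polynomial time.

A string $a$ of length $j$ *passes* on $G$ if $E_a\subseteq G$ and, in the case $j=t$, also $\psi(a)=1$. The containment can be written as $\bigwedge_e([e\notin E_a]\vee[e\in G])$. By De Morgan's laws, passing is therefore computed by a polynomial size circuit $V_j$ that is monotone in $G$ and in the $2j$ literals $[a_i=c]$, $c\in\{0,1\}$.

Call a string *live* if all its nonempty prefixes pass, and a *candidate* if it extends a live string by one bit. For each modulus $p\le4tL^2$, the *residue* of $a$ is $\sum_i a_i2^{i-1}\bmod p$. For $z\in\mathbb Z_p$, set $R^0_z=[z=0]$. For $j=1,\dots,t$, define the gates

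$$\begin{aligned}
C^j_z(i,c)&=R^{j-1}_z(i,c)\vee R^{j-1}_{z-2^{j-1}}(i,c)&&(i<j),\\
C^j_z(j,c)&=R^{j-1}_{z-c2^{j-1}},\\
R^j_z&=\big(C^j_z(j,0)\vee C^j_z(j,1)\big)\wedge V_j(C^j_z,G),\\
R^j_z(i,c)&=C^j_z(i,c)\wedge R^j_z&&(i\le j).
\end{aligned}$$

Here $C^j_z(i,c)$ is fed to $V_j$ in place of $[a_i=c]$. Each $p$ has its own copy of these gates, and $F=\bigwedge_p\bigvee_zR^t_z$.

If $a$ is live, with length $j$ and residue $z$, then induction and monotonicity give $R^j_z=1$ and $R^j_z(i,a_i)=1$ for all $i\le j$. This holds for every $p$. Applying part 1 of Lemma 3.3 to the $t$ prefixes of a satisfying assignment proves the first claim.

Now assume part 2 of that lemma, and let $G$ omit at least $kn$ edges. There are at most $L$ live strings, including the empty one, and so at most $2L$ candidates. By Fact 3.4, some $p\le 4tL^2$ gives distinct residues to the candidates of each length.

For this $p$, we claim that $R^j_z$ indicates whether a live string of length $j$ and residue $z$ exists, and that $R^j_z(i,c)$ indicates whether one exists with $a_i=c$. This is true for $j=0$. If it holds for $j-1$, then $C^j_z(i,c)$ is the corresponding indicator for candidates. Hence $C^j_z$ is either zero or the literal vector of the unique candidate with residue $z$. In the first case $R^j_z=0$, and in the second $V_j$ tests that candidate correctly. The claim follows.

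Thus $F(G)=1$ implies that some string of length $t$ is live, and this string satisfies $\psi$. □

### 3.3 From Circuits to Training Sets

We next force the graph of every useful model to satisfy $F$. The training set for the multi-label model is constructed in App. A.

**Lemma 3.7.** *From a monotone circuit $F$ on $E$, with $n\ge3$, one can construct in polynomial time an instance of model (2) with the following properties.*

1. *If $F$ accepts a spanning tree, then the instance is tree-separable and $\mathrm{OPT}\le1/n$.*
2. *Every $w$ with $F(G_w)=0$ fails to separate the data and has average hinge loss greater than $n-1$.*

For general features we use secret sharing over the integers [Benaloh and Leichter, 1988, Damgård and Thorbek, 2006].

**Lemma 3.8.** *From a monotone formula $F$ on $E$, one can construct in randomized polynomial time an instance of model (1) with the following properties.*

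1. *If $F$ accepts a spanning tree, then the instance is tree-separable.*
2. *With probability at least $0.99$, every $w$ with $F(G_w)=0$ has Hamming error at least $1/2-1/n$.*

*Proof.* Let $F$ have $s$ nodes, and let $R$ be the least power of two with $R\ge2sn$. To draw an example, choose $\beta\in\{-1,1\}$ uniformly. The label is all ones if $\beta=1$, and all zeros otherwise.

Assign the value $\beta$ to the root of $F$. An OR gate copies its value to each child. An AND gate gives independent uniform values in $[R]$ to all children except the first. The first child receives the value that makes the children sum to the gate's value. The input $x$ lists the values of the leaves, and $x_{ij}$ denotes the part belonging to leaves that read edge $ij$. Set

$$\phi_i=0,\qquad\phi_{ij}(x,y_i,y_j)=\big([y_i=y_j],\ y_iy_j\,x_{ij}\big).$$

Suppose $F$ accepts the spanning tree $T$. Starting at the root, select all children of each selected AND gate and one true child of each selected OR gate. The selected leaves read edges of $T$, and their values sum to $\beta$. Give their features weight $n$, give the agreement features on $T$ weight $W=n(1+\max_m\|x^m\|_1)$, and set all other weights to zero. The all-zeros output scores $(n-1)W$, and the all-ones output scores $(n-1)W+n\beta$. Every other output scores at most $(n-2)W+n\|x\|_1$. This proves part 1.

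Now suppose $F(G_w)=0$. Starting at the root, select all children of each selected OR gate and one false child of each selected AND gate. The selected leaves read edges that $w$ omits. Change $\beta$ from $-1$ to $1$, and add $2$ to each independently drawn value at a selected node. This raises the value of every selected node by $2$ and leaves all other values unchanged, so it does not affect the scores of $w$.

Shifting at most $s$ uniform variables on $[R]$ by $2$ changes their joint law by at most $2s/R$ in total variation. Hence $w$ predicts each label incorrectly with probability at least $1/2-s/R\ge1/2-1/(2n)$.

It remains to pass to a finite sample. Let $D\le n^2+s$ be the dimension of $w$. Predictions on $M$ inputs are determined by the signs of at most $4^nM$ linear forms in $w$, which have at most $(2\cdot4^nM+1)^D$ sign patterns. For each label, the class of error sets therefore has VC dimension $O(D(n+\log D))$. By uniform convergence [Vapnik and Chervonenkis, 1971], $\mathrm{poly}(n,s)$ independent examples estimate all these error probabilities within $1/(2n)$, simultaneously for all $w$ and all labels, with probability at least $0.99$. □

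*Proof of Theorem 3.1.* Suppose that a learner exists, and fix $t$. Given $\Gamma$, apply Lemma 3.5, followed by Lemma 3.7 for Task A or Lemma 3.8 for Task B. Since $k=16t\lceil\log N\rceil=O_t(\log n)$, we have $Z(n)\ge kn$ for large $N$.

Run the learner up to its time bound. Accept if it returns a model $w$ that omits at least $kn$ edges and satisfies $F(G_w)=1$. This test requires no inference in the returned model.

If $\Gamma$ has a $t$-clique, then with probability at least $0.98$ the instance meets the promise of the task and every solution satisfies $F$. We therefore accept with probability above $0.6$. If $\Gamma$ has no $t$-clique, rigidity bounds the acceptance probability by $0.01$.

The running time is $O_t(N^c)$ with $c$ independent of $t$, contradicting the Clique Hypothesis. The same argument proves the second statement, since $2^{o(k)}=N^{o(1)}$ for fixed $t$. □

*Proof of Theorem 3.2.* Given a 3-CNF on $t$ variables, let $n$ be the least power of two with $n^\epsilon\ge16t(t+1)$. Apply Lemmas 3.6 and 3.7, and use the same acceptance test. This places 3-SAT in BPP. □

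## 4 Random Pruning

We now match Theorem 3.1 with an algorithm that proposes edges to omit without looking at the data. The user may even prescribe the shape $H$ of the omitted subgraph.

### 4.1 Avoiding an Unknown Tree

**Lemma 4.1.** *Let $T$ be a tree on $[n]$, and let $H$ have at most $n/2$ vertices and at most $kn$ edges, where $k\ge1$. A uniformly random injection $\pi:V(H)\to[n]$ maps no edge of $H$ to an edge of $T$ with probability at least $2^{-c_0k}$, where $c_0=2^{17}$.*

*Proof.* If $k\ge n/c_0$, take an independent set of $T$ of size at least $n/2$. The image of $\pi$ lies in it with probability at least $2^{-n}$, which suffices. Assume from now on that $k<n/c_0$.

Number the vertices of $H$ in order of nonincreasing degree, and let $N_i$ be the set of earlier neighbors of $i$. Then

$$|N_i|\le\min\{i,2kn/i\}\le\sqrt{2kn}\le n/128.$$

Call a label *heavy* if its degree in $T$ exceeds $D=n/(2^{13}k)$. At most $2^{14}k\le n/8$ labels are heavy.

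Consider the following random process. At step $i$, let $B_i=\sum_{j\in N_i}X_j$, where $X_j=\deg_T(\pi(j))$. Abort if $B_i>n/8$, and set all remaining $X_j$ to zero. Otherwise, choose $\pi(i)$ uniformly from the set $A_i$ of labels that are unused, not heavy, and not adjacent in $T$ to $\pi(N_i)$. Note that $|A_i|\ge n/4$.

Given the past, $X_j$ has mean at most $8$ and second moment at most $8D$. The variables $X_j-\mathbb E[X_j\mid\text{past}]$ are orthogonal, and $8|N_i|\le n/16$. Chebyshev's inequality gives

$$\sum_i\Pr[B_i>n/8]\le\sum_i\frac{8D|N_i|}{(n/16)^2}\le\frac14.$$

Also $\mathbb E\sum_iB_i\le8kn$, so Markov's inequality gives $\Pr[\sum_iB_i>32kn]\le1/4$. With probability at least $1/2$, the process thus finishes with $\sum_iB_i\le32kn$.

Every such outcome avoids $T$. Its probability under the uniform distribution, divided by its probability under the process, is

$$\prod_i\frac{|A_i|}{n-i+1}\ge\prod_i\Big(1-\frac{2(2^{14}k+B_i)}n\Big)\ge4^{-(2^{14}+64)k},$$

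using $1-z\ge4^{-z}$ on $[0,1/2]$. Summing over these outcomes proves the lemma. □

### 4.2 Training the Pruned Model

Let $\bar\ell$ be the objective obtained by maximizing over the local marginal polytope in each hinge loss. Then $\bar\ell\ge\ell$ everywhere, with equality for tree models [Wainwright and Jordan, 2008]. By LP duality, minimizing $\bar\ell$ with prescribed omitted edges is a convex quadratic program of polynomial size. Such programs can be solved exactly in polynomial time [Kozlov et al., 1979].

---
**Algorithm 1** Random pruning

**Input:** an instance, a graph $H$, and $k$

1. Repeat $\lceil2^{c_0k+1}\rceil$ times: draw a uniform injection $\pi:V(H)\to[n]$, and minimize $\bar\ell(w)$ subject to $w_e=0$ for all edges $e$ of $\pi(H)$.
2. Return the solution with the smallest value of $\bar\ell$.
---

**Theorem 4.2.** *Let $H$ have at most $n/2$ vertices and at most $kn$ edges, where $k\ge1$. On any instance of model (1), Algorithm 1 runs in time $2^{O(k)}$ times a polynomial in the instance size. Its output omits a copy of $H$, and satisfies $\ell(w)\le\mathrm{OPT}$ with probability at least $2/3$.*

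*Proof.* Let $w^*$ be an optimal tree model. By Lemma 4.1, with probability at least $1-e^{-2}$, $w^*$ is feasible in some iteration. In that event, $\ell(w)\le\bar\ell(w)\le\bar\ell(w^*)=\mathrm{OPT}$. □

On tree-separable data, running the algorithm with $\lambda=0$ gives zero hinge loss, which solves both Task A and Task B.

### 4.3 Circuit Rank and Treewidth

The complete graph has circuit rank $\binom{n-1}2$ and treewidth $n-1$. We can now say how far each can be lowered.

**Corollary 4.3.** *For every constant $C$ and all large $n$, a randomized polynomial time learner achieves $\ell(w)\le\mathrm{OPT}$ with*

$$\text{circuit rank}\le\binom{n-1}2-Cn\log n,\qquad\text{treewidth}\le n-C\sqrt{n\log n}.$$

*Under the Clique Hypothesis, if $C$ is replaced in either bound by a function tending to infinity, then no polynomial time learner meets that bound while solving Task A or Task B.*

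*Proof.* Apply Theorem 4.2 with $H=K_q$, where $q=\lceil C'\sqrt{n\log n}\rceil$ for a large constant $C'$. The graph $K_n$ with the edges of $K_q$ removed is connected, so its circuit rank is $\binom{n-1}2-\binom q2$. Its treewidth is at most $n-q$, as witnessed by the bags consisting of one vertex of $K_q$ and all $n-q$ outside vertices. Neither quantity increases in a subgraph.

Conversely, deleting an edge lowers the circuit rank by at most one. Every subgraph of a graph of treewidth at most $n-q$ has a vertex of degree at most $n-q$. Removing such vertices in turn exposes at least $(q-1)+\dots+1=\binom q2$ omitted edges. Theorem 3.1 now applies in both cases. □

Similarly, a triangle-free graph omits $\Omega(n^2)$ edges. Theorem 3.2 therefore already rules out solving Task A efficiently with girth four or more, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Related Work

In the generative setting, the best tree can be found efficiently [Chow and Liu, 1968], while the problem is NP-hard for treewidth two [Srebro, 2001]. The closest work to ours is Meshi et al. [2013], whose hardness result requires the output to be a tree that fits exactly. Our bounds allow nearly complete graphs and nearly trivial loss. Marchand et al. [2014] show that a random sample of spanning trees retains much of the margin of the full model. The number of trees needed grows as the normalized margin shrinks, and our instances have small margins, so the results are compatible.

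Several of our tools come from complexity theory. The outer two layers of the formula in Lemma 3.5 are the hashing construction of Marx [2013]. Guruswami et al. [2026] observed that this construction handles lists of size $N^{\Theta(1/t)}$, which is the regime we use. Part 2 of Lemma 3.3 is a disperser property, and Umans [1999] used dispersers to amplify gaps in monotone minimization problems. These works bound the weight of accepted inputs from below. Our problem requires a nearly exact bound on the number of zeros, together with an acyclic solution in the positive case. Hirahara [2022] used secret sharing to prove hardness of learning. The use of paired examples to constrain weights follows Sontag et al. [2010] and Meshi et al. [2013].

Algorithm 1 shares its basic idea with information set decoding [Prange, 1962], which guesses zero coordinates and solves for the rest. Lemma 4.1 allows those coordinates to form a prescribed subgraph.

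## 6 Conclusion

Under the Clique Hypothesis, the existence of a perfect tree predictor lets an efficient learner remove only $\Theta(n\log n)$ edges in the worst case. Random guessing attains this order, so no polynomial time method, including one based on circuit-rank regularization, has an asymptotically better guarantee.

The hard instances have many input features and small margins. In Theorem 3.1 their size is a polynomial in $n$ whose degree depends on the learner, and in Theorem 3.2 the margin may be exponentially small. It remains open where the threshold lies for inputs of constant dimension. For scalar edge weights, our bound concerns separation and hinge loss. We do not know whether a learner that may mislabel a constant fraction of the examples can remove substantially more edges in that model.

## A Realizing the circuit

We prove Lemma 3.7. The singleton weights will store values for the nodes of $F$. Some examples bound the input values by the edge weights, and others enforce the gates.

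**Preliminaries:** Let $F$ have one input node for each edge, output node $o$, and $s\ge n$ nodes in total. We may assume that the children of each gate are distinct. Define $P_v=1+\sum_{v'\text{ child of }v}P_{v'}$, and set

$$P=P_o+1\le2^s,\qquad\eta=\frac1{8nP}.$$

The input space has standard basis vectors $c_1,\dots,c_n$, a vector $g$, and a vector $f_v$ for each node $v$. Put $u=\sum_ic_i$ and $d_i=3c_i-3u$. Write $\theta_i(x)=w_i^\top x$ and $\Theta(x)=\sum_i\theta_i(x)$. We identify an output with the set of labels equal to one.

**The training set:** The *local examples* are as follows.

| Type | Range | Input | Output |
|---|---|---|---|
| I | all $i$ | $d_i-\eta u$ | $\emptyset$ |
| II | all $e$ and all $i\ne\min e$ | $d_i+3\eta u-f_e$ | $\{i\}$ |
| III | all $e=ij$, $i<j$ | $d_i-6c_j+\eta u$ | $\{i\}$ |
| IV | all $e=ij$, $i<j$ | $d_i+6c_j+\eta u-f_e$ | $\{i,j\}$ |

For a vector $a$, let $\mathrm{Pair}(a)$ consist of the two examples $(g+a,[n])$ and $(g-a,\emptyset)$. Include $\mathrm{Pair}\big((a+\eta u)/(8s)\big)$ for each of the following *constraint vectors*:

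- $a=f_{v'}-f_v$, for each AND gate $v$ and each child $v'$;
- $a=\sum_{v'\text{ child of }v}f_{v'}-f_v$, for each OR gate $v$;
- $a=f_o-u/n$.

Let $M_0$ be the number of examples so far, and set

$$M=(2n+1)M_0,\qquad\kappa=\frac1{32n^2sPM},\qquad\lambda=\frac{\kappa^2}{n^3s^2}.$$

Finally, add $nM_0$ copies of $\mathrm{Pair}(\kappa u)$, giving $M$ examples in all. Every number has polynomial bit length.

**Realizing an accepted tree:** Suppose $F(T)=1$ for a spanning tree $T$. Define $w^*$ by $w^*_e=[e\in T]$ and

$$\theta^*_i(c_i)=1,\qquad\theta^*_i(g)=-\tfrac12\deg_T(i),\qquad\theta^*_{\min e}(f_e)=[e\in T].$$

For each gate $v$, let $\theta_1^*(f_v)$ be its value on $T$. All other coordinates are zero. Then $\Theta^*(u)=n$, and $\Theta^*(f_v)$ is the value of $v$ for every node $v$.

Consider a local example. Let $K=\{i,j\}$ for type IV, and $K=\{i\}$ otherwise. Every label outside $K$ has singleton score at most $-3+3\eta\le-5/2$. An output $Y\not\subseteq K$ spans at most $|Y|-1\le2|Y\setminus K|$ edges of $T$. Replacing $Y$ by $Y\cap K$ thus raises its score by at least $1/2$.

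It remains to compare subsets of $K$. In types I, II and III, the score of $\{i\}$ is $-\eta$, $3\eta$ and $\eta$, respectively. In type IV, the scores of $\emptyset,\{i\},\{j\},\{i,j\}$ are

$$0,\qquad\eta-w_e^*,\qquad3+\eta,\qquad3+2\eta.$$

Each prescribed output therefore wins by at least $\eta$.

For the pairs, let $\mathrm{cut}_T(Y)$ count the edges of $T$ leaving $Y$. Then

$$S(Y;g\pm a,w^*)=-\tfrac12\mathrm{cut}_T(Y)\pm\sum_{i\in Y}\theta_i^*(a).$$

Since $T$ is connected, both outputs in $\mathrm{Pair}(a)$ win by at least $\Theta^*(a)$ whenever $\Theta^*(a)>0$ and $\sum_i|\theta^*_i(a)|\le1/4$. These conditions hold for $\kappa u$. Each constraint vector has $\Theta^*(a)\ge0$ and $\sum_i|\theta_i^*(a)|\le s$, so they also hold for $(a+\eta u)/(8s)$, with a gap of at least $\eta n/(8s)$.

All these gaps are at least $\kappa$. Hence $(n/\kappa)w^*$ has zero hinge loss. Since $\|w^*\|^2\le2n+n^2/2+s\le2s^2$, its objective is at most $1/n$. This proves part 1.

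**Bounding a rejected model:** Let $F(G_w)=0$, and put $U=\Theta(u)$. Suppose that on each of the first $M_0$ examples, no output beats the prescribed one by more than $\tau\ge0$. We claim that

$$U\le16nsP\tau.\tag{3}$$

We may assume $U>0$. In each local example, compare the prescribed output with the one obtained by flipping label $i$. The four types give

$$\begin{aligned}
\theta_i(d_i)-\eta\theta_i(u)&\le\tau,\\
\theta_i(d_i)+3\eta\theta_i(u)-\theta_i(f_e)&\ge-\tau&&(i\ne\min e),\\
\theta_i(d_i)-6\theta_i(c_j)+\eta\theta_i(u)&\ge-\tau&&(e=ij,\ i<j),\\
\theta_i(d_i)+6\theta_i(c_j)+\eta\theta_i(u)-\theta_i(f_e)+w_e&\ge-\tau&&(e=ij,\ i<j).
\end{aligned}$$

For $i\ne\min e$, the first two yield $\theta_i(f_e)\le4\eta\theta_i(u)+2\tau$. For $i=\min e$, adding the last two and using the first yields $\theta_i(f_e)\le w_e+4\eta\theta_i(u)+4\tau$. Let $\xi=4\eta U+8s\tau$. Summing over $i$ gives

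$$\Theta(f_e)\le w_e+\xi.$$

Next, compare $\emptyset$ with $[n]$ in the two examples belonging to a constraint vector $a$. The terms involving $g$ and the edge weights cancel, leaving $\Theta(a+\eta u)\ge-8s\tau$. Hence $\Theta(a)\ge-\xi$.

By induction, every node $v$ that is false on $G_w$ satisfies $\Theta(f_v)\le P_v\xi$. For an input, use $w_e=0$. For an AND gate, use the constraint of a false child. For an OR gate, use its constraint and the fact that all children are false. The output constraint now gives

$$\frac Un\le\Theta(f_o)+\xi\le P\xi=\frac U{2n}+8sP\tau,$$

which is (3).

**Completing the proof:** If $w$ separated the data, we could take $\tau=0$, so $U\le0$. But separating $\mathrm{Pair}(\kappa u)$ requires $U>0$.

Suppose instead that the average hinge loss is at most $n-1$. Hinge losses are nonnegative, so each is at most $Mn$, and we may take $\tau=Mn$. Then (3) gives $\kappa U\le1/2$. The two hinge losses in a copy of $\mathrm{Pair}(\kappa u)$ sum to at least

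$$\big(n-S([n];g+\kappa u,w)\big)+\big(n+S([n];g-\kappa u,w)\big)=2n-2\kappa U\ge2n-1.$$

The average hinge loss is therefore at least $n(2n-1)/(2n+1)>n-1$, a contradiction. This proves part 2. □
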